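# A Tight Cube-Root Law for the Cost of Reading in Parallel Block Coordinate and Variance-Reduced Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Speedup theorems for lock-free stochastic methods count gradient evaluations and treat reading the shared vector as free. We determine how much reading is necessary. The read cost of an algorithm is its running time when all threads concurrently read one bit per tick. For a composite convex problem in dimension $d$ with block condition number $\kappa$, accelerated coordinate descent reads $O(d\sqrt\kappa\log(1/\epsilon))$ numbers. We give a variance-reduced method with coded reads (CodedVR) whose read cost is $O(d\kappa^{1/3}\log(1/\epsilon))$ under optimal strong convexity, with the gradient complexity of SVRG. We prove a matching lower bound in high dimension, which holds for every randomized algorithm, every encoding and exponentially many threads. The exponent $1/3$ is also optimal for general convex problems. There we further show that methods which read whole blocks cannot go below the exponent $1/2$.

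**Keywords:** stochastic optimization, block coordinate descent, parallel computing, communication complexity, lower bounds

## 1 Introduction

Large convex problems are usually solved by sampling. Variance-reduced methods sample the data (Johnson and Zhang, 2013; Xiao and Zhang, 2014), coordinate methods sample the variables (Nesterov, 2012; Fercoq and Richtárik, 2015), and doubly stochastic methods sample both (Zhao et al., 2014; Shen et al., 2017).

Many of these methods have lock-free parallel versions, following Recht et al. (2011). Liu and Wright (2015) analyzed asynchronous coordinate descent under optimal strong convexity. Gu, Huo and Huang (2016) proposed AsySBCDVR, which adds variance reduction and block separable regularizers, with the aim of near-linear speedup on shared memory. Cheung et al. (2021) found the largest delay at which asynchronous coordinate descent keeps its serial rate, and Hannah et al. (2018) obtained accelerated rates.

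These results count updates. However, every iteration of AsySBCDVR starts by reading the whole shared vector in order to change one block. Even a thread that reads only the changed blocks must absorb the updates of all other threads. Adding threads therefore divides the gradient work, but it does not divide the reading.

The same cost appears in distributed learning as server-to-worker communication. Tyurin and Richtárik (2023) combined its compression with acceleration, and their bound retains the square root of the condition number. Philippenko and Dieuleveut (2021) and Gruntkowska et al. (2024) send different compressed vectors to different workers, and gain on quadratics or under a similarity assumption. Tyurin (2025) proved that more workers cannot substantially reduce this cost for nonconvex problems with random sparsification. For general smooth convex functions, we know of no earlier method that beats the square root, and of no tight lower bound for arbitrary encodings.

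We study the problem considered by Gu et al.,

$$\min_{x\in\mathbb R^d}F(x)=f(x)+g(x),\qquad f=\frac1n\sum_{i=1}^nf_i,\qquad g(x)=\sum_{j=1}^kg_j(x_{\mathcal G_j}),\tag{1}$$

where the $f_i$ are smooth and convex, the $g_j$ are proper, closed and convex, and $\mathcal G_1,\dots,\mathcal G_k$ partition the coordinates. Our results on the read cost are as follows, in the notation of Section 2.

| | Optimal strong convexity, $\kappa=L_{\max}/\mu$ | General convexity, $\kappa=L_{\max}R^2/\epsilon$ |
|---|---|---|
| CodedVR (Theorem 6) | $O(d\kappa^{1/3}\log\frac{\Delta_0}\epsilon)$ bits | $O(d\kappa^{1/3}+d\log\frac{\Delta_0}\epsilon)$ bits |
| Every algorithm (Theorem 10) | $\Omega(d\kappa^{1/3}\log\frac{\Delta_0}\epsilon)$ bits | $\Omega(d\kappa^{1/3})$ bits |
| Reading whole blocks (Theorem 11) | | $\Omega(k\sqrt\kappa)$ blocks |

The last bound has the order of the number of steps of serial accelerated coordinate descent. So, for algorithms that read as AsySBCDVR does, parallelism saves no reading time in the worst case. With coded reads it saves a factor $\kappa^{1/6}$, and no more. CodedVR obtains this saving by giving the threads deliberately inconsistent copies whose errors have a fixed distribution, and by damping the iterates so that their path is predictable.

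We use several known tools. The algorithm builds on accelerated stochastic approximation (Lan, 2012), randomized smoothing (Duchi et al., 2012) and the Poisson representation of Li and El Gamal (2018). Hegazy et al. (2024) observed that compression error can serve as smoothing noise. Our damping step has the form of elastic averaging (Zhang et al., 2015). The lower bound combines the function of Nemirovski (1994), smoothing as in Guzmán and Nemirovski (2015), and the kernel barrier used for memory lower bounds by Marsden et al. (2022) and Chen and Peng (2023). The exponent agrees with that of ball-oracle acceleration (Carmon et al., 2020) at radius $\sqrt{\epsilon/L_{\max}}$.

Section 2 gives the assumptions and the cost model, and Section 3 presents CodedVR. Sections 4 and 5 prove the upper and lower bounds. Section 6 concludes.

## 2 Preliminaries

**Optimal Strong Convexity:** We assume that the solution set $S$ of (1) is nonempty, and write $F^*$ for the optimal value. We are given $x^0$ and $\Delta_0\ge F(x^0)-F^*$. The goal is to find $\hat x$ with $\mathbb EF(\hat x)-F^*\le\epsilon$, under one of two assumptions.

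**Assumption 1 (Optimal strong convexity).** $F(x)-F^*\ge\frac\mu2\operatorname{dist}(x,S)^2$ for all $x$.

**Assumption 2 (General convexity).** $\operatorname{dist}(x^0,S)\le R$.

**Lipschitz Smoothness:** Write $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. The next assumption holds throughout.

**Assumption 3.** Each $\nabla f_i$ is $L_{nor}$-Lipschitz. Moreover, $D_f(x+h,x)\le\frac{L_{\max}}2\|h\|^2$ whenever $h$ is supported on one block.

We may take $\mu\le L_{\max}\le L_{nor}$. Under Assumption 1, put $\kappa=L_{\max}/\mu$ and $\kappa_{nor}=L_{nor}/\mu$. Under Assumption 2, replace $\mu$ by $\epsilon/R^2$ in these two definitions. We use the standard inequality

$$\frac1n\sum_i\|\nabla f_i(x)-\nabla f_i(y)\|^2\le2L_{nor}D_f(x,y).\tag{2}$$

**Read Cost:** There are $p$ threads and a *coordinator*, which represents the shared memory and the arithmetic performed on it. Everyone knows $x^0$, $g$, the constants above and a common random string. Only threads can access $f$. Time is divided into ticks, and each tick has two parts.

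1. The coordinator gives each thread one bit. Different threads may receive different bits.
2. Each thread makes any number of queries $(i,j,x)$, determined by the random string and the bits it has received. The answers $\nabla_{\mathcal G_j}f_i(x)$ go to the coordinator.

The coordinator produces the output. The *read cost* is the number of ticks.

Writing, synchronization and computation are free in this model. A lower bound therefore applies to synchronous and asynchronous algorithms alike, on any clocked machine with bounded read bandwidth per thread. A thread that wants to use its own answers reads them like any other data. Remark 2 relaxes this convention.

## 3 Algorithm

CodedVR transmits vectors in two ways, both constructed in Lemma 2.

- To *broadcast $x$ at precision $\delta$* is to give all threads the same vector $x+e$, where $\|e\|\le\delta$ and $e$ has independent mean-zero coordinates. The message is coded relative to a reference vector that the threads already know.
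- To *send $h$ with variance $\tau^2$* is to give each thread its own vector $h+\tau Z$, with fresh independent $Z\sim N(0,I)$.

We describe the method under Assumption 1. Choose an integer mini-batch size $1\le a\le\sqrt{\kappa_{nor}}$, and set

$$B=\lceil(a\kappa)^{1/3}\rceil,\quad m=\Big\lceil\frac{\sqrt{\kappa_{nor}}}B\Big\rceil,\quad\theta=\frac1{mB},\quad N=\frac{64}\theta,\quad b=\Big\lceil\frac Na\Big\rceil,$$

$$\eta=\frac1{4L_{nor}\theta},\qquad\gamma=\frac1{2m},\qquad\lambda=1-\frac1m.$$

Then $\sqrt{\kappa_{nor}}\le1/\theta\le3\sqrt{\kappa_{nor}}$. We use $p=mb$ threads, divided into $m$ groups of size $b$.

The outer loop computes a full gradient at a snapshot $w$ and fixes a noise level $\sigma$. The inner loop has $N$ iterations, divided into $64B$ *windows* of $m$ consecutive iterations. The coordinator holds $x_t,z_t,c_t$ and $y_t=(1-\theta)x_t+\theta z_t$. Each inner iteration has three steps.

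1. **Read:** All threads share a forecast $\pi_t$ of $y_t$. Each thread also keeps its own estimate $\hat r_t$ of the residual $r_t=y_t-\pi_t$.
   - If $t$ starts a window, broadcast $y_t$ at precision $\sigma$ and $c_t$ at precision $B\sigma$. Call the results $\pi_t$ and $\hat c$. Send $r_t$ with variance $\sigma^2/d$. Each thread stores what it receives as $\hat r_t$.
   - Otherwise, put $\pi_t=(1-\theta)\pi_{t-1}+\theta\hat c$. Send $r_t-\lambda r_{t-1}$ with variance $(1-\lambda^2)\sigma^2/d$. Each thread adds what it receives to $\lambda\hat r_{t-1}$ to obtain $\hat r_t$.

2. **Compute:** Each thread in group $t\bmod m$ forms $\hat y_t=\pi_t+\hat r_t$ and draws a mini-batch $\mathcal B$ of $a$ independent uniform indices. It queries all blocks of $\nabla f_i(\hat y_t)$ and $\nabla f_i(w)$ for $i\in\mathcal B$. Let $v_t$ be the average, over the group, of
$$\frac1a\sum_{i\in\mathcal B}\big(\nabla f_i(\hat y_t)-\nabla f_i(w)\big)+\nabla f(w).$$

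3. **Update:** Block by block, compute
$$z_t^+=\operatorname{prox}_{\eta g}(z_t-\eta v_t),\qquad x_{t+1}=(1-\theta)x_t+\theta z_t^+,$$
$$z_{t+1}=z_t^+-\gamma(z_t^+-c_t),\qquad c_{t+1}=c_t+\gamma(z_t^+-c_t).\tag{3}$$

**Algorithm 1 (CodedVR).** For $s=0,1,\dots,\lceil\log_4(\Delta_0/\epsilon)\rceil-1$:

1. Set $\Delta=4^{-s}\Delta_0$ and $\sigma^2=\Delta/(16aL_{\max})$.
2. Broadcast $x^s$ at precision $\sigma$, call the result $w$, and compute $\nabla f(w)$ in parallel.
3. Set $x_0=z_0=c_0=x^s$. For $t=0,\dots,N-1$, perform Read, Compute and Update.
4. Set $x^{s+1}=\frac1N\sum_{t<N}x_t$.

The output is the last outer iterate.

The reference for broadcasting $x^s$ is the previous snapshot, or $x^0$ when $s=0$. In the first window both references are $w$. In later windows they are the previous forecast, continued for one more step, and the previous $\hat c$.

Step (3) is the damping. It leaves the accelerated rate intact and keeps $z_t$ near the slowly moving point $c_t$. As a result, $O(B)$ forecasts describe the whole path to accuracy $O(\sigma)$ on average.

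## 4 Convergence Analysis

We first analyze one outer loop under Assumption 1, supposing that $\mathbb EF(x^s)-F^*\le\Delta$. We use the following notation.

1. $x^*$ is the projection of $x^s$ onto $S$, so $\mathbb E\|x^s-x^*\|^2\le2\Delta/\mu$.
2. $\bar f(x)=\mathbb Ef(x+e)$ with $e\sim N(0,\sigma^2I/d)$, and $\bar F=\bar f+g$. The function $\bar f$ is convex and $L_{nor}$-smooth.
3. $\zeta=L_{\max}\sigma^2/2=\Delta/(32a)$.

Lemmas 1–3 concern the local copies. Lemma 4 bounds the error and the movement of the iterates, and Lemma 5 converts the movement into bits.

**Lemma 1.** *If $e$ has independent mean-zero coordinates and $\mathbb E\|e\|^2\le\sigma^2$, then $0\le\mathbb Ef(x+e)-f(x)\le\zeta$.*

*Proof.* The left inequality is Jensen's. For the right one, add the blocks of $e$ one at a time and apply Assumption 3. Each linear term has mean zero by independence. ∎

**Lemma 2.** *(a) Broadcasting $x$ at precision $\delta$ with reference $x'$ takes $O(d\log(2+\|x-x'\|/\delta))$ ticks.*

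*(b) Sending $h$ with variance $\tau^2$ takes $O(\|h\|^2/\tau^2+\log2p)$ ticks in expectation.*

*Proof.* We encode an integer $K$ by a prefix-free word of length $O(\log(2+|K|))$. Each message begins with a 1, and the gaps between messages are filled with zeros.

(a) Round each coordinate of $x-x'$ to an adjacent multiple of $\delta/\sqrt d$, independently and without bias. The resulting integers have average absolute value at most $1+\|x-x'\|/\delta$. Concavity of the logarithm gives the bound.

(b) We use the construction of Li and El Gamal (2018), independently for each thread. Let $P=N(h,\tau^2I)$, $P_0=N(0,\tau^2I)$ and $\ell=dP/dP_0$. A fresh part of the random string supplies independent $Y_1,Y_2,\dots\sim P_0$ and the arrival times $T_1<T_2<\cdots$ of a unit-rate Poisson process. The coordinator transmits $K=\arg\min_iT_i/\ell(Y_i)$, and the thread takes $Y_K$.

The points $(Y_i,T_i/\ell(Y_i))$ form a Poisson process of intensity $P\otimes\mathrm{Leb}$. Hence $Y_K\sim P$, independently of the minimum value $\Theta$, which is standard exponential. Given $(Y_K,\Theta)$, the other points $(Y_i,T_i)$ form a Poisson process of intensity at most $P_0\otimes\mathrm{Leb}$. Those with $i<K$ satisfy $T_i<\Theta\ell(Y_K)$. Therefore

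$$\mathbb EK\le1+\mathbb E_P\ell=1+e^{\|h\|^2/\tau^2}.$$

By Jensen's inequality, the largest value of $\log K$ among $p$ threads has mean at most $\log(p\,\mathbb EK)\le\|h\|^2/\tau^2+\log2p$. ∎

**Lemma 3.** *Let $\xi_t=\nabla\bar f(y_t)-v_t$. Given $w$ and the iterates up to time $t$, the vector $\xi_t$ has mean zero. Moreover,*

$$\mathbb E\|\xi_t\|^2\le\frac{7L_{nor}}{ab}\big(\mathbb ED_{\bar f}(x^*,y_t)+\Delta\big).$$

*Proof.* Within a window, a thread's error $e_t=\hat y_t-y_t$ starts with law $N(0,\sigma^2I/d)$ and satisfies

$$e_t=\lambda e_{t-1}+\sqrt{(1-\lambda^2)\sigma^2/d}\;Z_t.$$

It therefore keeps that law. It depends only on that thread's variables $Z$ from the current window. These do not influence the iterates before the thread's single turn in the window. Thus the $b$ errors used at time $t$ are independent of each other, of $w$ and of the iterates up to time $t$. This proves the first claim.

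Condition first on $e$. The variance of one thread's contribution is at most

$$\mathbb E\|\nabla f(y_t+e)-\nabla f(y_t)\|^2+\frac1a\mathbb E\|\nabla f_i(y_t+e)-\nabla f_i(w)\|^2.$$

The first term is at most $2L_{nor}\zeta$ by (2) and Lemma 1. In the second, insert $\nabla f_i(x^*+e)$ and $\nabla f_i(x^*)$. Then (2) bounds it by

$$\frac{6L_{nor}}a\big(\mathbb ED_{\bar f}(x^*,y_t)+\zeta+\mathbb ED_f(w,x^*)\big).$$

Since $-\nabla f(x^*)\in\partial g(x^*)$, we have $D_f(x^s,x^*)\le F(x^s)-F^*$. Lemma 1, applied to $w-x^s$, then gives $\mathbb ED_f(w,x^*)\le\Delta+\zeta$. Finally, $2a\zeta+12\zeta\le\Delta$, and averaging over the group divides the variance by $b$. ∎

**Lemma 4.** *We have $\mathbb EF(x^{s+1})-F^*\le\Delta/4$ and $\mathbb E\|x^{s+1}-x^s\|^2=O(\Delta/\mu)$. In addition,*

$$\mathbb E\sum_{t<N}\Big(\|z_t^+-z_t\|^2+\frac1m\|z_t^+-c_t\|^2\Big)\le\frac{144\Delta}\mu.\tag{4}$$

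*Proof.* Since $x_{t+1}-y_t=\theta(z_t^+-z_t)$, smoothness and convexity give

$$\bar F(x_{t+1})\le(1-\theta)\bar F(x_t)+\theta\Big[\bar f(y_t)+\langle\nabla\bar f(y_t),z_t^+-y_t\rangle+g(z_t^+)+\frac{\|z_t^+-z_t\|^2}{8\eta}\Big].$$

The first two terms in the bracket sum to $\bar f(x^*)-D_{\bar f}(x^*,y_t)+\langle v_t+\xi_t,z_t^+-x^*\rangle$. The proximal step satisfies

$$\langle v_t,z_t^+-x^*\rangle+g(z_t^+)-g(x^*)\le\frac{\|z_t-x^*\|^2-\|z_t^+-x^*\|^2-\|z_t^+-z_t\|^2}{2\eta}.$$

By Lemma 3 and Young's inequality,

$$\mathbb E\langle\xi_t,z_t^+-x^*\rangle=\mathbb E\langle\xi_t,z_t^+-z_t\rangle\le2\eta\,\mathbb E\|\xi_t\|^2+\frac{\mathbb E\|z_t^+-z_t\|^2}{8\eta}.$$

Since $ab\ge N$, the first term on the right is at most $\frac1{16}(\mathbb ED_{\bar f}(x^*,y_t)+\Delta)$. Expanding squares in (3) gives

$$\|z_{t+1}-x^*\|^2+\|c_{t+1}-x^*\|^2=\|z_t^+-x^*\|^2+\|c_t-x^*\|^2-2\gamma(1-\gamma)\|z_t^+-c_t\|^2,$$

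where $2\gamma(1-\gamma)\ge1/(2m)$.

Put $\delta_t=\mathbb E\bar F(x_t)-F^*\ge0$ and $\Psi_t=\mathbb E(\|z_t-x^*\|^2+\|c_t-x^*\|^2)$. Let $V_t$ be the summand in (4). Combining the displays with $\bar F(x^*)\le F^*+\Delta/32$ yields

$$\frac{\delta_{t+1}-\delta_t}\theta+\delta_t+\frac{\mathbb EV_t}{4\eta}\le\frac{\Psi_t-\Psi_{t+1}}{2\eta}+\frac{3\Delta}{32}.$$

Initially, $\delta_0\le2\Delta$ and $\Psi_0/(2\eta)\le8\kappa_{nor}\theta\Delta\le8\Delta/\theta$. Summing, we obtain for every $T\le N$

$$\sum_{t<T}\delta_t+\frac1{4\eta}\sum_{t<T}\mathbb EV_t+\frac{\Psi_T}{2\eta}\le\frac{10\Delta}\theta+\frac{3N\Delta}{32}=\frac{N\Delta}4.$$

The error bound follows from convexity and $F\le\bar F$. Since $\eta N=16/(L_{nor}\theta^2)\le144/\mu$, we also obtain (4) and $\Psi_T\le72\Delta/\mu$. Hence $\mathbb E\|z_t^+-x^*\|^2=O(\Delta/\mu)$. The point $x^{s+1}$ is a fixed convex combination of $x^s$ and the $z_t^+$, which gives the distance bound. ∎

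**Lemma 5.** *The expected read cost of an outer loop is $O(dB+N\log2p)$.*

*Proof.* Note that $\Delta/\mu=16a\kappa\sigma^2\le16B^3\sigma^2$. By Lemma 2(a), and Lemma 4 for the preceding loop, the snapshot costs $O(d\log2B)$ in expectation. The broadcasts of the first window cost $O(d)$.

Consider a window $I=\{t_0,\dots,t_0+m-1\}$, and continue its forecast to time $t_0+m$. Put $V_I=\sum_{t\in I}V_t$ and $W_I=\sigma^2+V_I/B^2$. By (3) and Cauchy–Schwarz,

$$\|c_t-c_{t_0}\|^2\le\gamma^2m\sum_{t'\in I}\|z_{t'}^+-c_{t'}\|^2\le V_I/4\qquad(t_0\le t\le t_0+m).\tag{5}$$

The update rules give $r_{t+1}=(1-\theta)r_t+\theta h_t$, where

$$h_t=(1-\theta)(z_t^+-z_t)+(1-\gamma)(z_t^+-c_t)+(c_t-c_{t_0})+(c_{t_0}-\hat c).$$

Thus $\sum_{t\in I}\|h_t\|^2\le4m(V_I+V_I/4+B^2\sigma^2)\le5mB^2W_I$. Since $\theta=1/(mB)$ and $\|r_{t_0}\|\le\sigma$, it follows that

$$m\sum_{t\in I}\|\theta h_t\|^2\le5W_I,\qquad\|r_t\|\le\sigma+\sqrt{5W_I}\le4\sqrt{W_I}.\tag{6}$$

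As $r_{t+1}-\lambda r_t=(1/m-\theta)r_t+\theta h_t$, we get $m\sum_{t\in I}\|r_{t+1}-\lambda r_t\|^2\le42W_I$.

Now use $1-\lambda^2\ge1/m$. The ratios $\|h\|^2/\tau^2$ in Lemma 2(b), summed over the sends of this window, total at most $d+42dW_I/\sigma^2$. By (5), (6) and Lemma 2(a), the broadcasts that open the next window cost $O(dW_I/\sigma^2)$. Finally, (4) gives

$$\sum_I\frac{\mathbb EW_I}{\sigma^2}\le64B+\frac{144\Delta}{\mu B^2\sigma^2}=O(B).$$

Each of the $N$ sends adds $O(\log2p)$ ticks. ∎

**Theorem 6.** *Suppose that $\kappa\ge1$, $\epsilon\le\Delta_0/2$ and $d\ge\sqrt{\kappa_{nor}}\log(2\kappa_{nor})$.*

*(i) Under Assumption 1, CodedVR has expected error at most $\epsilon$ and expected read cost*

$$O\big(d\,(a\kappa)^{1/3}\log(\Delta_0/\epsilon)\big).$$

*It uses $O(\kappa_{nor}a^{-4/3}\kappa^{-1/3})$ threads and $O(k(n+\kappa_{nor})\log(\Delta_0/\epsilon))$ block gradients.*

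*(ii) Under Assumption 2, expected error $\epsilon$ is attained with expected read cost $O(d\kappa^{1/3}+d\log(\Delta_0/\epsilon))$.*

*Proof.* Part (i) follows from Lemmas 4 and 5, because $N\log2p=O(d)$. Each outer loop makes $nk+2kabN=O(k(n+\kappa_{nor}))$ queries.

For (ii), take $a=1$, $\Delta_s=2^{-s}\Delta_0$ and $\mu_s=\Delta_s/(2R^2)$. Run outer loop $s$ on $F_s=F+\frac{\mu_s}2\|\cdot-x^0\|^2$, with the quadratic included in $g$, and with parameters $\Delta=\Delta_s$ and $\mu=\min\{\mu_s,L_{\max}\}$. We have $F^*\le\min F_s\le F^*+\Delta_s/4$ and $F\le F_{s+1}\le F_s$. Lemma 4 and induction therefore give $\mathbb EF_s(x^s)-F^*\le\Delta_s$.

The parameters change by bounded factors between loops, so Lemma 5 applies. Loop $s$ costs $O(d+d(L_{\max}R^2/\Delta_s)^{1/3})$. Summing until $\Delta_s\le\epsilon$ proves the claim. ∎

Taking $a=1$ gives the bound in the introduction. Larger $a$ uses fewer threads. When $L_{nor}=L_{\max}$, the read cost is $O(d\sqrt\kappa\,p^{-1/4}\log(\Delta_0/\epsilon))$ for $p$ between a constant and order $\kappa^{2/3}$.

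**Remark 1 (A linear-time encoder).** Lemma 2(b) is an existence statement, and its encoder is not computationally efficient. Dithered rounding can replace it at the price of a factor $O(\log2m)$ in the read cost.

In each window, give each thread a fresh uniform $U\in[0,1)^d$ from the random string, and put $\delta=\sigma\sqrt{12/d}$. Until its turn, the thread maintains $J_t=\lfloor r_t/\delta+U\rfloor$ and uses $\hat r_t=\delta(J_t-U+\frac12)$. Its error is uniform on a fixed cube and independent of the iterates. So Lemmas 3 and 4 hold with that law in the definition of $\bar f$.

Set $r_{t_0-1}=0$. Given the iterates, $Y=\|J_t-J_{t-1}\|_1$ is a sum of independent Bernoulli variables with total mean $\|r_t-r_{t-1}\|_1/\delta$. Its maximum over the threads has mean at most $2\mathbb EY+\log p$. Listing the unit changes within groups of $m$ coordinates takes $\lceil d/m\rceil+O(Y\log2m)$ bits. By (6), the means $\mathbb EY$ sum to $O(d\sqrt{W_I}/\sigma)$ over a window, which proves the claim.

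## 5 Lower Bound Analysis

We consider algorithms with at most $Q$ threads, each making at most $Q$ queries, where $Q\ge2$. We take $x^0=0$, $g=0$ and all $f_i$ equal, and we let each query return the full gradient. The letters $B$ and $N$ are reused for the parameters of the construction.

For integers $B\ge2$ and $N\ge2$, put

$$q=1-\frac1B,\qquad\rho_t=q^{t-1},\qquad\Lambda=42B,\qquad R_0=\Lambda\sqrt B,\qquad\nu=\frac{\rho_N}{6R_0\sqrt N}.$$

Let $A$ be a standard Gaussian $\lceil d/2\rceil\times d$ matrix, and let $E=\ker A$. Let $u_1,\dots,u_N$ be uniformly random orthonormal vectors in $E$. Define

$$C_t=\{x\in E:\ \|x\|\le2R_0,\ \langle u_s,x\rangle\ge-\Lambda\rho_s\text{ for all }s\le t\},$$

$$M_t(x)=\max\Big\{\operatorname{dist}(x,C_t)^2,\ \max_{s\le t}\rho_s\Big(\rho_s-\frac{\langle u_s,x\rangle}\Lambda\Big)\Big\},$$

$$\phi_t(x)=\min_y\Big\{\tfrac12M_t(y)+\tfrac12\|x-y\|^2\Big\}.\tag{7}$$

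The hard function is $\phi=\phi_N$. To reveal $u_{t+1}$, a query must lie close to $E$ and be correlated with $u_t$. We show that a thread needs $\Omega(d)$ new bits to form such a query, whatever it has read before.

**Lemma 7.** *The function $\phi$ is convex and $1$-smooth, with $\min\phi=0$, $\phi(0)\le\frac12$ and $\operatorname{dist}(0,S)\le R_0$. It satisfies Assumption 1 with $\mu=(14R_0)^{-2}$.*

*Proof.* The function $\phi$ is the Moreau envelope of the nonnegative convex function $M_N/2$, and $M_N(0)=1$. The point $x^\circ=\Lambda\sum_s\rho_su_s$ has norm at most $R_0$ and satisfies $M_N(x^\circ)=0$. So $S=\{M_N=0\}$, and only the last claim remains.

Let $M_N(x)=\omega^2$, and let $x_1$ be the projection of $x$ onto $C_N$. Then $\|x-x_1\|\le\omega$. The numbers $\alpha_s=(\Lambda\rho_s-\langle u_s,x_1\rangle)_+$ satisfy

$$\alpha_s\le2\Lambda\min\{\rho_s,\omega^2/\rho_s\}+|\langle u_s,x-x_1\rangle|.$$

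The squares of the minima form two geometric series with total at most $2B\omega^2$. Hence $\|\alpha\|\le3R_0\omega$.

The point $x_2=x_1+\sum_s\alpha_su_s$ satisfies all constraints defining $S$ except possibly the norm bound, and $\|x_2\|\le2R_0+\|\alpha\|$. Move it the fraction $\|\alpha\|/(R_0+\|\alpha\|)$ of the way to $x^\circ$. This reaches $S$ after a distance of at most $3\|\alpha\|$. Therefore $\operatorname{dist}(x,S)\le13R_0\sqrt{M_N(x)}$.

Applying this at the minimizer $y$ in (7) gives

$$\operatorname{dist}(x,S)\le\|x-y\|+13R_0\sqrt{M_N(y)}\le14R_0\sqrt{2\phi(x)}.\qquad∎$$

For a point $x$ and a level $t$, let $x'$ be the minimizer in (7), and let $x''$ be the projection of $x'$ onto $C_t$. We say that $x$ *clears level $t$* if $M_t(x')<\rho_t\rho_{t+1}$.

**Lemma 8.** *(a) If $x$ clears level $t$, then $\|x\|\le3R_0$, $\operatorname{dist}(x,E)\le2\rho_t$ and $\langle u_t,x\rangle>41\rho_t$.*

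*(b) Suppose that $x$ does not clear level $t$, and that $|\langle u_s,x'\rangle|\le\nu\|x'\|$ and $|\langle u_s,x''\rangle|\le\nu\|x''\|$ for all $s>t$. Then $\nabla\phi(x)=\nabla\phi_t(x)$.*

*Proof.* (a) The definition gives $\|x'-x''\|<\rho_t$ and $\langle u_t,x'\rangle>\Lambda(\rho_t-\rho_{t+1})=42\rho_t$. By optimality in (7), $x-x'$ is a convex combination of $x'-x''$ and the vectors $-\rho_su_s/(2\Lambda)$ with $s\le t$. The three claims follow, because $x''$ and the orthonormal $u_s$ lie in $E$ and $\|x''\|\le2R_0$.

(b) Assume $t<N$, and put $\omega^2=M_t(x')$. Then $\rho_{t+1}^2\le q\omega^2$. Since $2R_0\nu\le\rho_N$, we have $x''\in C_N$. Thus $x'$ has the same distance to $C_N$ as to $C_t$. For $s>t$, the $s$-th affine term at $x'$ is at most

$$q\omega^2+\frac{\omega\nu(2R_0+\omega)}\Lambda\le\Big(q+\frac2\Lambda\Big)\omega^2\le\omega^2.$$

Hence $M_N(x')=M_t(x')$. As $M_N\ge M_t$ everywhere, $x'$ is also the minimizer for $\phi_N$. Both gradients equal $x-x'$. ∎

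Fix the random string of the algorithm, and divide time into *phases* of $\lfloor d/2\rfloor$ ticks. A *state* consists of a phase $t<N$, a thread, and a possible string of bits received by that thread before phase $t$. For a state, let $X$ be the set of points that the thread could query during phase $t$, over all continuations of the string. This set does not depend on $A$, and $|X|\le Q2^{d/2}$.

**Lemma 9.** *Let $d\ge8$ and $Q\le2^{d/4}$. For each state there is a subspace $W$, determined by $A$ and the state, with $\dim W\le4N$. With probability at least $1-e^{-d/32}-2^{-d/4}$, all states satisfy*

$$x\in X,\quad\operatorname{dist}(x,E)\le2\rho_t\quad\Longrightarrow\quad\operatorname{dist}(x,W)\le40\rho_t.$$

*Proof.* Among the points of $X$ within $2\rho_t$ of $E$, repeatedly select one that is farther than $40\rho_t$ from the span of those already selected. Stop when none remains or $4N$ have been selected. Let $W$ be their span. It suffices to show that no state reaches $4N$ points.

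The standard Gaussian norm bound gives $\|A\|\le2\sqrt d$ except with probability $e^{-d/32}$. On this event, every selected point satisfies $\|Ax\|\le4\rho_t\sqrt d$.

Fix $x_1,\dots,x_{4N}\in X$, each farther than $40\rho_t$ from the span of its predecessors. Put $r=\lceil d/2\rceil$. Given $Ax_1,\dots,Ax_{i-1}$, the vector $Ax_i$ is an isotropic Gaussian in $\mathbb R^r$ with standard deviation at least $40\rho_t$. The unit ball of $\mathbb R^r$ has volume at most $(2\pi e/r)^{r/2}$. Bounding the density by its maximum, the conditional probability that $\|Ax_i\|\le4\rho_t\sqrt d$ is at most

$$\Big(\frac{16ed}{1600r}\Big)^{r/2}\le(e/50)^{r/2}\le2^{-d}.$$

There are at most $NQ2^{Nd/2}$ states. A union bound over states and sequences gives

$$NQ2^{Nd/2}\,(Q2^{d/2})^{4N}\,2^{-4Nd}\le N2^{-Nd/4}\le2^{-d/4}.\qquad∎$$

**Theorem 10.** *There is an absolute constant $C$ such that the following holds for $\kappa\ge C$, every $n$ and every block partition. Consider an algorithm with expected error at most $\epsilon$ on all instances, or just on those with $g=0$ and $L_{nor}=L_{\max}$.*

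*(i) Under Assumption 1, if $\epsilon\le\Delta_0/128$ and $d\ge C(\kappa\Delta_0/\epsilon)^2\log Q$, its worst-case expected read cost is $\Omega(d\kappa^{1/3}\log(\Delta_0/\epsilon))$.*

*(ii) Under Assumption 2, if $d\ge C\kappa^2\log Q$, its worst-case expected read cost is $\Omega(d\kappa^{1/3})$.*

*Proof.* Take $B=\lfloor(\kappa/672^2)^{1/3}\rfloor$ and $F(x)=L_{\max}\ell^2\phi(x/\ell)$, with the following choices.

- In case (i), $\ell^2=2\Delta_0/L_{\max}$ and $N=1+\lfloor B\log_{16}(\Delta_0/(8\epsilon))\rfloor$.
- In case (ii), $\ell=R/R_0$ and $N=B+1$.

By Lemma 7, $F$ belongs to the required class. Since $q^B\ge1/4$, in both cases $L_{\max}\ell^2\rho_N^2/4\ge4\epsilon$. We now work with $\phi$ directly.

Put $T=(N-1)\lfloor d/2\rfloor$. Suppose that the expected read cost is at most $T/4$, and stop the algorithm at tick $T$. By Markov's inequality, its output satisfies $\phi(\hat x)<\rho_N^2/4$ with probability at least $1/2$. We show that for every fixed random string this probability, over $A$ and the $u_t$, is at most $1/4$.

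Consider the auxiliary execution in which queries in phase $t$ are answered by $\nabla\phi_t$. Everything through phase $t$ is determined by $(A,u_1,\dots,u_t)$. Given these variables, each later $u_s$ is uniform on the unit sphere of a subspace of dimension at least $d/4$. So every vector $y$ determined by them satisfies

$$\Pr\big(|\langle u_s,y\rangle|>\nu\|y\|\big)\le2e^{-\nu^2d/8}.\tag{8}$$

Apply (8) to the following pairs:

- $u_t$ and each vector of an orthonormal basis of $W$, for the actual state of each thread at the start of phase $t$;
- $u_s$ and each of $x',x''$, for every query $x$ in a phase $t<s$;
- $u_N$ and the output $\hat x$.

There are at most $7N^2Q^2$ pairs. Also, $\nu^{-2}$ is $O(\kappa N\Delta_0/\epsilon)$ in case (i) and $O(\kappa N)$ in case (ii). For large $C$, with probability at least $3/4$, no event in (8) occurs and the conclusion of Lemma 9 holds. Assume that this is the case.

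If a query $x$ in phase $t$ cleared level $t$, Lemmas 8(a) and 9 would give

$$41\rho_t<\langle u_t,x\rangle\le\operatorname{dist}(x,W)+2\sqrt N\,\nu\|x\|\le40\rho_t+\rho_N,$$

which is impossible. By Lemma 8(b), every answer therefore equals $\nabla\phi(x)$. So the auxiliary execution is the true execution.

Finally, $|\langle u_N,\hat x\rangle|\le\nu\|\hat x\|$, so by Lemma 8(a) the output does not clear level $N$. Hence $\phi(\hat x)\ge\frac12\rho_N\rho_{N+1}\ge\rho_N^2/4$. ∎

We next show that the exponent $1/3$ cannot be reached by choosing which blocks to read. An algorithm *reads whole blocks* if it obeys two rules:

1. In each step, each thread receives one message of unlimited size, labelled by a block.
2. Block $j$ of a thread's $i$-th query point depends only on $i$, the random string, and the messages labelled $j$ that the thread has received.

AsySBCDVR and accelerated coordinate descent have this form.

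**Theorem 11.** *Under Assumption 2, let $k\ge2$ and $\kappa\ge C$, and let every block have at least $C\kappa^2\log(kQ)$ coordinates. An algorithm that reads whole blocks and has expected error at most $\epsilon$ needs $\Omega(k\sqrt\kappa)$ expected steps in the worst case.*

*Proof.* Put $N=\lfloor\sqrt{\kappa/1200}\rfloor$, $\delta=1/(8N^{3/2})$, $\nu=\delta/12$ and $k'=\lceil k/2\rceil$. Independently in each block $j$, draw random orthonormal vectors $u_{1,j},\dots,u_{N,j}$. Define

$$\psi_t(x)=\max_{|J|=k'}\frac1{\sqrt{k'}}\sum_{j\in J}\langle u_{t,j},x\rangle,\qquad H_t(x)=\max\Big\{\|x\|-2,\ \max_{s\le t}\big(\psi_s(x)-s\delta\big)\Big\}.$$

Let $\phi_t(x)=\min_y\{H_t(y)+\frac2\delta\|x-y\|^2\}$, which is convex and $(4/\delta)$-smooth. Since $H_t$ is $1$-Lipschitz, the minimizer $x'$ lies within $\delta/4$ of $x$.

Run $N-1$ phases of $\lfloor k/2\rfloor$ steps, answering with $\nabla\phi_t$ in phase $t$. For each query in phase $t$, at least $k'$ blocks have received no new message. The values of such blocks come from a list of at most $kQ^2$ vectors that is fixed before phase $t$. Apply spherical concentration in each block, with a union bound. With probability at least $3/4$, every query $x$ in every phase $t$ satisfies

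$$\psi_t(x)\ge-\nu\|x\|,\qquad\psi_s(x)\le\nu\|x\|\quad(s>t),$$

and the output satisfies $\psi_N(\hat x)\ge-\nu\|\hat x\|$.

If $\|x\|\le3$, then $\psi_t(x')-t\delta\ge-(t+\frac12)\delta\ge\psi_s(x')-s\delta$ for $s>t$. If $\|x\|>3$, then $\|x'\|-2\ge\nu\|x\|\ge\psi_s(x')-s\delta$. In both cases $H_N(x')=H_t(x')$, so all answers agree with $\nabla\phi_N$. The same two cases give $\phi_N(\hat x)\ge-2N\delta=-1/(4\sqrt N)$.

The unit vector $-(kN)^{-1/2}\sum_{t,j}u_{t,j}$ has value at most $-1/\sqrt{2N}$. In particular, all minimizers have norm at most $2$. The error is thus at least $0.45/\sqrt N$, for smoothness $32N^{3/2}$ and radius $2$. After rescaling, it is at least $L_{\max}R^2/(300N^2)\ge4\epsilon$. Markov's inequality finishes the proof as in Theorem 10. ∎

**Remark 2 (Speedup).** Suppose that a block gradient takes unit time and a tick takes time $\beta$. Under the hypotheses of Theorem 10(i), every algorithm needs time $\Omega(\beta d\kappa^{1/3}\log(\Delta_0/\epsilon))$. If a thread also keeps $w_0$ bits of each of its own answers at no charge, the bound holds with the rate $1/\beta$ replaced by $1/\beta+w_0$.

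Conversely, spread the queries of CodedVR over additional threads that read the same bits. Its time is then $O((\beta d\kappa^{1/3}+\sqrt{\kappa_{nor}})\log(\Delta_0/\epsilon))$, which matches the lower bound for large $d$.

For $n=1$, serial accelerated coordinate descent with restarts takes $O(k\sqrt\kappa\log(\Delta_0/\epsilon))$ steps (Fercoq and Qu, 2020). The worst-case speedup over it is therefore $O(\kappa^{1/6}k/(\beta d))$. For a fixed block size $d/k$, this does not grow with the number of blocks or threads.

## 6 Conclusion

We determined the read cost of high-dimensional composite convex optimization up to constant factors. Under optimal strong convexity it is $\Theta(d\kappa^{1/3}\log(\Delta_0/\epsilon))$, and it is attained with the gradient complexity of SVRG. For general convex problems the exponent is again $1/3$, while methods that read whole blocks need the exponent $1/2$.

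The upper bound uses synchronized rounds and does not charge for writes or for the coordinator's computation. The lower bounds concern black-box functions, so sparse or quadratic objectives may allow cheaper reading. We have not shown that the factor $p^{-1/4}$ is optimal when there are fewer than order $\kappa^{2/3}$ threads.
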